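# Learning-Rate Scheduling Without Convexity: A Sharp Threshold and Exact Last-Iterate Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend to non-convex objectives the last-iterate bound that Schaipp et al. (2025) use to explain learning-rate schedules. If negative curvature is at most $K$ times the suboptimality, SGD with a constant schedule and linear cooldown keeps its $1/\sqrt T$ rate, without logarithmic factors, whenever the initial distance to a minimizer is below $\pi/(2\sqrt K)$. This threshold is sharp. For weakly convex objectives, we find the exact worst-case error for every schedule, horizon and sequence of gradient norm bounds. In this class linear decay loses its optimality: the best cooldown fraction lies strictly between zero and one, and a hyperbolic tangent is asymptotically optimal among all schedules.

## 1 Introduction

Large models are often trained at a constant learning rate that is lowered linearly to zero near the end. Schaipp et al. (2025) observed that the loss curves of this `wsd` (*warmup-stable-decay*) schedule resemble a bound of Defazio et al. (2023) for convex problems. They also proved that cooldown removes the logarithmic factor from that bound. Both results require convexity, and the authors leave open why they should describe non-convex training. We ask how much non-convexity the theory tolerates, and which of its predictions change.

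**Summary and contributions.**

1. The convex bound extends to objectives whose negative curvature grows linearly with the loss (Theorem 3.1). For `wsd`, this gives the optimal rate on a fixed non-convex class, up to a sharp threshold (Theorem 3.4).
2. For weakly convex objectives, we replace the bound by the exact worst-case value (Theorem 3.2), and we compute its leading constant for `wsd` (Theorem 3.5).
3. Negative curvature makes a constant phase beneficial, even after the base learning-rate is tuned (Theorems 4.1 and 4.2).

**Setup.** Let $f:\mathbb R^d\to\mathbb R$ be continuous, and let $x_\star$ be any reference point. SGD with base learning-rate $\gamma>0$ and predetermined schedule $\eta_t\in(0,1]$ is

$$x_{t+1}=x_t-h_tg_t,\qquad h_t:=\gamma\eta_t. \tag{1}$$

Put $S_t:=\sum_{s=t}^Th_s$. For convex losses with $\|x_1-x_\star\|\le D$ and $\mathbb E\|g_t\|^2\le G_t^2$, Theorem 3.1 of Schaipp et al. (2025) becomes, after exchanging the order of summation,

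$$\mathbb E[f(x_T)-f(x_\star)]\le\Omega_T:=\frac{D^2}{2S_1}+\sum_{t<T}\frac{h_t^2G_t^2}{2S_{t+1}}+\frac{h_TG_T^2}{2}. \tag{2}$$

**The `wsd` schedule.** If cooldown starts at $T_0\in\{1,\dots,T\}$, its length is $n:=T+1-T_0$, and $\eta_t=\min\{1,(T+1-t)/n\}$.

**Notation.** Norms are Euclidean, $\partial f$ is the Clarke subdifferential, and $x[i]$ is a coordinate of $x$. The sum $\sum_{t<T}$ starts at $t=1$. The constants $D$, $G$ and $G_t$ are positive.

## 2 Related Work

**Last-iterate convergence.** For convex Lipschitz problems, standard step sizes lose a logarithm (Shamir & Zhang, 2013; Harvey et al., 2019), which horizon-dependent schedules avoid (Jain et al., 2021). Zamani & Glineur (2025) found the exact error of constant steps and proved that linear decay is optimal. Liu & Zhou (2024) adapted their moving comparison point to obtain high-probability bounds.

Exact values for broad classes of schedules are known for smooth convex SGD (Grimmer & Shen, 2026) and its proximal version (Condat & Richtárik, 2026). Condat and Richtárik use a Moreau envelope with a shrinking parameter as their potential, building on an observation of Grimmer and Shen. All of these results assume convexity.

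We borrow both the moving comparison point and the shrinking envelope. Our worst-case function adds a concave quadratic to a triangular construction like those of Harvey et al. and Zamani and Glineur. Its coefficients come from duality, as in performance estimation (Drori & Teboulle, 2014).

**Beyond convexity.** Davis & Drusvyatskiy (2018) used the Moreau envelope to show that a randomly selected iterate is nearly stationary on weakly convex problems. Richards & Rabbat (2021) studied learning with small negative curvature. Taheri & Thrampoulidis (2024) bounded negative curvature by the loss, a condition they call self-bounded weak convexity, to analyze full-batch gradient descent on smooth networks. Our assumption is a non-smooth version of theirs.

**Understanding cooldown.** Li et al. (2026) and Bordelon & Mori (2026) obtain `wsd`-like optimal schedules in power-law regression models, where the constant phase comes from a stability cap on the step size. We impose no such cap. A different tanh-based schedule was proposed empirically by Hsueh et al. (2019).

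## 3 Convergence Results

We replace convexity by a lower bound on curvature.

**(A1)** There are $\rho,K\ge0$ such that $\varrho(x):=\rho+K(f(x)-f(x_\star))$ is nonnegative everywhere and, for each $L\ge0$, the function $f+\frac L2\|\cdot\|^2$ is convex on every ball on which $\varrho\le L$.

**(A2)** The iterates follow (1) from a deterministic $x_1$ with $\|x_1-x_\star\|\le D$. The conditional expectation $\bar g_t$ of $g_t$ given the past lies in $\partial f(x_t)$.

For $f\in C^2$, the curvature condition reads $\nabla^2f(x)\succeq-\varrho(x)I$. The case $K=0$ is $\rho$-weak convexity, and $\rho=K=0$ is convexity.

As an example, take the logistic loss $f(x)=\mathbb E_s\ln(1+e^{-z(x,s)})$ of a nonlinear $C^2$ model with $\|\nabla_xz\|\le G$ and $\|\nabla_x^2z\|\le H$. Since $(1+e^z)^{-1}\le\ln(1+e^{-z})$, the chain rule gives $\nabla^2f\succeq-HfI$. Thus (A1) holds with $K=H$ and $\rho=Hf(x_\star)$.

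**Theorem 3.1.** *Assume (A1) with $K>0$, and (A2). Let $f$ be $G$-Lipschitz and $\|g_t\|\le G$ almost surely. Suppose that $\sqrt KD<\pi/2$ and*

$$\Delta:=\cos(\sqrt KD)-\frac{KG^2}{2}\sum_{t<T}h_t^2>0.$$

*Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$f(x_T)-f(x_\star)\le\frac{2\Omega_T+\rho\big(D^2+G^2\sum_{t<T}h_t^2\big)}{\Delta}+\gamma G^2\Big(1+\frac{4\ln(1/\delta)}{\Delta^2}\Big),$$

*where $\Omega_T$ is taken with $G_t=G$. The same bound holds in expectation with $\ln(1/\delta)$ replaced by $1$.*

For $K=0$ we can find the best possible bound, and second moments suffice.

**(A3)** $\mathbb E\|g_t\|^2\le G_t^2$ for $t=1,\dots,T$.

Given weights $\mu_1,\dots,\mu_T>0$, define backwards in time

$$\lambda_T:=\mu_T,\qquad\lambda_t:=(1+\rho h_t)^2\lambda_{t+1}+2h_t+\rho h_t^2+\mu_t,\qquad c_t:=\rho+\frac1{\lambda_t}. \tag{3}$$

Call $\mu$ *admissible* if $\mu_t\ge c_{t+1}h_t^2$ for all $t<T$, and set

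$$W_T:=\inf_{\mu\text{ admissible}}\ \frac12\Big[c_1D^2+\sum_{t=1}^T\mu_tG_t^2\Big]. \tag{4}$$

**Theorem 3.2.** *Fix any $\rho\ge0$, $T$, $D$, $(G_t)$ and positive steps $(h_t)$. Under (A1) with $K=0$, (A2) and (A3),*

$$\mathbb E[f(x_T)-f(x_\star)]\le W_T.$$

*Equality holds for a noiseless instance in $\mathbb R^T$ in which $x_\star$ is a global minimizer. The infimum in (4) is attained.*

The theorem needs no monotonicity, so it covers warmup and restarts. One choice of weights gives a direct comparison with (2).

**Corollary 3.3.** $\displaystyle W_T\le\frac12\Omega_T+\frac34h_TG_T^2+\frac\rho2\Big(D^2+\sum_{t<T}h_t^2G_t^2\Big).$

These three statements are proved in Appendix B.

### 3.1 Bounds for the `wsd` Schedule

First, we fix a non-convex class and let the horizon grow.

**Theorem 3.4.** *Assume (A1) with $\rho=0$ and $K>0$, and (A2). Let $f$ be $G$-Lipschitz and $\|g_t\|\le G$ almost surely.*

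*(i) If $\sqrt KD<\pi/2$, put $\chi:=\cos(\sqrt KD)$. Then `wsd` with $\gamma=\frac DG\sqrt{\chi/(3T)}$ satisfies, with probability at least $1-\delta$,*

$$f(x_T)-f(x_\star)\le\frac{DG}{\chi^{3/2}\sqrt T}\Big(13+2\ln\frac Tn+10\ln\frac1\delta\Big).$$

*(ii) If $\sqrt KD\ge\pi/2$, there is a one-dimensional instance with $f(x_T)-f(x_\star)=G/\sqrt K$ for every schedule and every $T$.*

For a fixed cooldown fraction $n/T$, the rate in (i) is $1/\sqrt T$. This order is already optimal on the convex functions in the class.

> **Takeaway:** Cooldown gives the optimal rate on this non-convex class whenever any schedule can guarantee convergence.

Next, we compute the exact leading constant for $K=0$. We use the scaling $\rho=\nu G/(D\sqrt T)$, at which $\rho D^2$ and $DG/\sqrt T$ are comparable. Define

$$\kappa(S):=\frac{\nu}{1-e^{-2\nu S}},\qquad\eta(v):=\min\Big\{1,\frac v{1-\beta}\Big\},\qquad\Phi(v):=\int_0^v\eta,$$

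with $\kappa(S):=1/(2S)$ if $\nu=0$. Here $v$ is the fraction of training that remains. Let

$$J_\nu(\alpha,\beta):=\frac12\Big[\kappa(\alpha\Phi(1))+\alpha^2\int_0^1\eta(v)^2\kappa(\alpha\Phi(v))\,dv\Big].$$

**Theorem 3.5.** *Let $G_t=G$, $\rho=\nu G/(D\sqrt T)$ with $\nu\ge0$ fixed, and $T_0/T\to\beta\in[0,1)$. For `wsd`,*

$$\lim_{T\to\infty}\frac{\sqrt T}{DG}\inf_{\gamma>0}W_T=C_\nu(\beta):=\min_{\alpha>0}J_\nu(\alpha,\beta).$$

In the convex case, integration gives

$$J_0(\alpha,\beta)=\frac1{2\alpha(1+\beta)}+\frac\alpha2(1+\operatorname{artanh}\beta),\qquad C_0(\beta)=\sqrt{\frac{1+\operatorname{artanh}\beta}{1+\beta}}. \tag{5}$$

For comparison, the constant in Theorem 3.4 of Schaipp et al. (2025) tends to $2\sqrt{(1+2\operatorname{artanh}\beta)/(1+\beta)}$. At 20% cooldown, that constant is about $2.67$ and the exact one is about $1.08$. Both theorems of this subsection are proved in Appendix C.

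## 4 Applications

Because $W_T$ is exact, comparing its values compares the true worst-case errors of schedules.

### 4.1 Cooldown Length

By (5), the best convex choice is $\beta=0$, which is linear decay. This agrees with the simulations of Schaipp et al. (2025). The conclusion changes for every $\nu>0$.

**Theorem 4.1.** *For every $\nu>0$, the function $C_\nu$ attains its minimum on $[0,1)$, and all its minimizers lie in $(0,1)$.*

### 4.2 Schedule Construction

We now optimize over all schedules. For $\rho>0$, put

$$\Gamma:=\sum_{t=1}^TG_t^{-2},\qquad B(\theta):=\frac{\rho D^2}2\coth^2\theta+\frac{\theta^2}{2\rho\Gamma}.$$

**Theorem 4.2.** *Let $\rho>0$.*

*(i) Every positive schedule has $W_T\ge\min_{\theta>0}B(\theta)$.*

*(ii) For $\theta>0$, let $\sigma_t:=\theta/(\Gamma G_t^2)$ and $\tau_t:=\sum_{s=t}^T\sigma_s$. The steps $h_t=\rho^{-1}(e^{\sigma_t}-1)\tanh\tau_{t+1}$, $t<T$, satisfy*

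$$W_T\le\frac{\rho D^2}2\coth^2\theta+e^{2\max_t\sigma_t}\frac{\theta^2}{2\rho\Gamma}.$$

For $G_t=G$, this schedule is

$$\eta_t=\tanh\big(\theta(1-t/T)\big),\qquad\gamma=(e^{\theta/T}-1)/\rho.$$

With $\nu=\rho D\sqrt T/G$, the minimizer of $B$ solves $\theta\sinh^3\theta=\nu^2\cosh\theta$. As $\nu\to0$, we have $\theta\sim\sqrt\nu$ and the shape becomes linear decay. As $\nu\to\infty$, we have $\theta\sim\ln\nu$, and the schedule is nearly constant until a final fraction of order $1/\ln\nu$.

For fixed $\rho$, $D$ and $G$, parts (i) and (ii) agree up to a factor $1+O(\ln T/T)$. This remains true after subtracting the unavoidable term $\rho D^2/2$ from both.

> **Takeaway:** Under weak convexity, a nearly constant phase followed by a cooldown is asymptotically optimal among all schedules.

Theorem 4.1 is proved in Appendix C and Theorem 4.2 in Appendix B.

## 5 Limitations

The results concern SGD, and we report no experiments. Theorem 3.1 needs almost surely bounded gradients. Its threshold on $\sqrt KD$ is sharp, but we do not claim this for its other constants. Theorem 3.2 is attained in dimension $T$, and smaller errors may hold in low dimension.

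For $\rho>0$, an error of order $\rho D^2$ cannot be avoided, since $c_1>\rho$ in (4). In the logistic example, the guarantee is therefore informative when $HD^2$ is small. We have not checked this for language models.

## 6 Conclusion

The benefit of cooldown persists when negative curvature is controlled by the loss, up to a sharp threshold. The optimality of linear decay is less robust, as weak convexity already favors a constant phase. Finding the exact worst case for $K>0$ remains open.

# Appendix

Appendix A contains three lemmas, Appendix B the proofs for general schedules, and Appendix C the proofs for `wsd`.

## A Auxiliary Lemmas

For $K>0$, let $k:=\sqrt K$ and define

$$\phi(r):=\int_0^r\frac{\sin(\min\{ks,\pi/2\})}{k}\,ds,\qquad\omega(u):=\phi(\|u\|).$$

For $kr\le\pi/2$, we have $\phi(r)=(1-\cos kr)/K\in[r^2/4,\,r^2/2]$. The function $\omega$ is coercive and $C^1$. Its gradient is $1$-Lipschitz, because $\phi''(r)$ and $\phi'(r)/r$ lie in $[0,1]$.

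Under (A1) with $K>0$, the function $f$ is bounded below. Hence, for $c>0$, the minimum

$$M_c(x):=\min_y\{f(y)+c\,\omega(x-y)\}$$

is attained. The next lemma shows that the value of this envelope controls the effect of non-convexity, however large $f(x)$ is.

**Lemma A.1.** *Assume (A1) with $K>0$ and $f(x_\star)=0$. Suppose $c>\rho+KM_c(x)$. Let $y$ attain $M_c(x)$, and put $u=x-y$ and $v=\nabla\omega(u)$. Then $k\|u\|<\pi/2$, $\omega(u)\le\|v\|^2$, and*

$$\langle g,v\rangle\ge\big(c-\rho-KM_c(x)\big)\|v\|^2\qquad\text{for all }g\in\partial f(x).$$

*Proof.* Let $r=\|u\|$. The case $r=0$ is trivial. We have $cK\omega(u)=\rho+KM_c(x)-\varrho(y)<c$, so $kr<\pi/2$. With $e=u/r$, it follows that $v=e\sin(kr)/k$ and $\omega(u)\le(1-\cos^2kr)/K=\|v\|^2$.

Let $\psi(s)=f(y+se)$. By (A1) and continuity of $\varrho$, the derivative $\psi'$ has locally bounded variation, and $d\psi'+(\rho+K\psi)\,ds$ is a nonnegative measure. As in Sturm's comparison argument, consider

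$$\Psi(s):=\psi'(s)\cos(k(r-s))-(\rho+K\psi(s))\frac{\sin(k(r-s))}{k}.$$

On $(0,r)$, the product rule gives

$$d\Psi=\cos(k(r-s))\,\big[d\psi'+(\rho+K\psi)\,ds\big]\ge0.$$

Minimality of $y$ gives $\psi'(0+)\ge c\sin(kr)/k$. Local weak convexity gives $\langle g,e\rangle\ge\psi'(r-)=\Psi(r-)$. Therefore

$$\langle g,e\rangle\ge\Psi(0+)\ge\frac{\sin kr}{k}\big(c\cos kr-\rho-Kf(y)\big)=\frac{\sin kr}{k}\big(c-\rho-KM_c(x)\big).$$

Multiply by $\sin(kr)/k$. ∎

From now on, write $a_t:=1+\rho h_t$.

**Lemma A.2.** *For $m>0$, let $L_T=m$ and $L_t=a_t^2L_{t+1}+2h_t+\rho h_t^2$. Put $\hat c_t=\rho+1/L_t$ and*

$$U(m):=\frac12\Big[\hat c_1D^2+\sum_{t<T}\hat c_{t+1}h_t^2G_t^2\Big].$$

*(i) $W_T\le U(m)+mG_T^2/2$.*

*(ii) If $G_t=G$, then $W_T\ge U(2W_T/G^2)$.*

*(iii) $\hat c_t\ge1/(m+2S_t)$. If $m=2h_T$, then also $\hat c_t\le\rho+1/(2S_t)$.*

*Proof.* (i) Choose $\mu_T=m$ and then $\mu_t=c_{t+1}h_t^2$ backwards in time. These weights are admissible, and $\lambda_t\ge L_t$.

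(ii) Let $\mu$ attain (4). Its existence is part of Theorem 3.2, whose proof does not use this lemma. Then $m:=2W_T/G^2\ge\sum_t\mu_t$. Since $L_t-\lambda_t=a_t^2(L_{t+1}-\lambda_{t+1})-\mu_t$, backward induction gives $L_t-\lambda_t\ge\sum_{s<t}\mu_s\ge0$. Hence $c_t\ge\hat c_t$, and admissibility gives the claim.

(iii) If $m=2h_T$, then $L_t\ge2S_t$, which gives the upper bound. The lower bound is immediate for $\rho=0$. For $\rho>0$, the identity $1+\rho L_t=a_t^2(1+\rho L_{t+1})$ gives

$$\frac1{\hat c_t}-\frac1{\hat c_{t+1}}=\frac{1-a_t^{-2}}{\rho(1+\rho L_{t+1})}\le2h_t.$$

Sum this inequality and use $1/\hat c_T\le m$. ∎

**Lemma A.3.** *For `wsd`, $h_t^2/(2S_{t+1})\le2\gamma/n$ for all $t<T$. If $G_t=G$, then*

$$\Omega_T\le\frac{D^2}{\gamma T}+\gamma G^2\Big(2+\frac12\ln\frac{2T}n\Big).$$

*Proof.* We have $2S_1=\gamma(T+T_0)$. For $T_0\le t<T$ and $j=T+1-t$, the ratio equals $\gamma j/(n(j-1))\le2\gamma/n$. These $n-1$ terms and $h_T/2$ sum to at most $2\gamma$.

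For $t<T_0$ and $i=T_0-1-t$, the ratio equals

$$\frac{\gamma}{n+1+2i}\le\frac\gamma2\int_{n+2i}^{n+2i+2}\frac{dx}x.$$

Each of these terms is at most $\gamma/n$, and their sum is at most $\frac\gamma2\ln(2T/n)$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 3.1

Normalize $f(x_\star)=0$. Put $\varepsilon=\Delta/2$ and $R=\phi(D)+\frac{G^2}2\sum_{t<T}h_t^2$, so that $KR=1-2\varepsilon$. Define

$$\zeta:=\frac{\gamma G^2\ln(1/\delta)}\varepsilon,\qquad\ell:=\frac{\Omega_T+\rho R+\zeta}{\varepsilon},\qquad\Lambda_t:=\gamma+\sum_{s=t}^{T-1}h_s.$$

In this proof only, let $c_t:=(\rho+K\ell+1/\Lambda_t)/(1-\varepsilon)$. Since $h_t\le\gamma$, we have $\Lambda_t\ge S_t$ and $\Lambda_t\le2\Lambda_{t+1}$. Moreover,

$$c_t-\rho-K\ell=\varepsilon c_t+\frac1{\Lambda_t},\qquad0\le c_{t+1}-c_t\le\frac{h_tc_{t+1}}{\Lambda_t},\qquad c_t\ge\frac{c_{t+1}}2. \tag{6}$$

Let $P_t=M_{c_t}(x_t)$ and choose a minimizer $y_t$ measurably in $x_t$. Put $u_t=x_t-y_t$ and $v_t=\nabla\omega(u_t)$. We will show that, with high probability, $P_t$ never exceeds $\ell$.

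**One step.** Using $y_t$ as a candidate at time $t+1$, smoothness of $\omega$ gives

$$P_{t+1}\le P_t+(c_{t+1}-c_t)\omega(u_t)-c_{t+1}h_t\langle v_t,g_t\rangle+\tfrac12c_{t+1}h_t^2G^2.$$

On the event $\{P_t\le\ell\}$, Lemma A.1 and (6) give $\omega(u_t)\le\|v_t\|^2$ and $\langle v_t,\bar g_t\rangle\ge(\varepsilon c_t+1/\Lambda_t)\|v_t\|^2$. On this event, (6) therefore yields

$$P_{t+1}\le P_t+\tfrac12c_{t+1}h_t^2G^2+Z_t, \tag{7}$$

where, on the whole probability space, we define

$$Z_t:=-c_{t+1}h_t\langle v_t,g_t-\bar g_t\rangle-\tfrac\varepsilon2h_tc_{t+1}^2\|v_t\|^2.$$

**Concentration.** Given the past, $\langle v_t,g_t\rangle$ lies in an interval of length $2G\|v_t\|$. For $s=\varepsilon/(\gamma G^2)$, Hoeffding's lemma gives

$$\mathbb E[e^{sZ_t}\mid\text{past}]\le\exp\Big(\tfrac s2h_tc_{t+1}^2\|v_t\|^2\,(sh_tG^2-\varepsilon)\Big)\le1.$$

So $\exp(s\sum_{i\le t}Z_i)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. We work on this event, where all partial sums of $(Z_t)$ are at most $\zeta$.

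**Induction.** We have $P_1\le c_1\phi(D)$. Since $\phi(D)\le D^2/2$ and $\Lambda_t\ge S_t$,

$$c_1\phi(D)+\frac{G^2}2\sum_{t<T}c_{t+1}h_t^2+\zeta\le\frac{\Omega_T+(\rho+K\ell)R+\zeta}{1-\varepsilon}=\frac{\varepsilon\ell+(1-2\varepsilon)\ell}{1-\varepsilon}=\ell.$$

Thus $P_1\le\ell$. If $P_1,\dots,P_t\le\ell$, summing (7) gives $P_{t+1}\le\ell$. Hence $P_T\le\ell$.

**Last iterate.** By Lemma A.1, $r=\|u_T\|$ satisfies $kr<\pi/2$. As $f$ is $G$-Lipschitz and $c_T\ge1/\gamma$,

$$f(x_T)\le P_T+Gr-c_Tr^2/4\le\ell+\gamma G^2.$$

Substituting $\ell$ and using $2R\le D^2+G^2\sum_{t<T}h_t^2$ gives the claim. Integrating the exponential tail gives the bound in expectation. ∎

### B.2 Proof of Theorem 3.2

**Upper bound.** Fix admissible weights. For $t<T$, put $A_t=1+h_tc_{t+1}$ and $\varepsilon_t=\mu_t-c_{t+1}h_t^2\ge0$. Then (3) reads $\lambda_t=A_t^2\lambda_{t+1}+\varepsilon_t$, so $w_t:=A_t\lambda_{t+1}/\lambda_t\in(0,1)$.

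Define $y_1=x_\star$, $y_{t+1}=w_ty_t+(1-w_t)x_t$ and $u_t=x_t-y_t$. Then $u_{t+1}=w_tu_t-h_tg_t$. Weak convexity gives

$$f(x_t)\le f(y_t)+\langle\bar g_t,u_t\rangle+\tfrac\rho2\|u_t\|^2 \tag{8}$$

and $f(y_{t+1})\le w_tf(y_t)+(1-w_t)f(x_t)+\frac\rho2w_t(1-w_t)\|u_t\|^2$. Together, they imply

$$f(y_{t+1})\le f(y_t)+(1-w_t)\langle\bar g_t,u_t\rangle+\tfrac\rho2(1-w_t^2)\|u_t\|^2.$$

We have $1-w_tA_t=\varepsilon_t/\lambda_t$ and $w_t^2/\lambda_{t+1}=1/\lambda_t-\varepsilon_t/\lambda_t^2$. Comparing coefficients shows that, for all vectors $u$ and $g$,

$$2(1-w_t)\langle g,u\rangle+\rho(1-w_t^2)\|u\|^2+c_{t+1}\|w_tu-h_tg\|^2=c_t\|u\|^2+\mu_t\|g\|^2-\varepsilon_t\Big\|g-\frac u{\lambda_t}\Big\|^2.$$

Therefore $P_t:=f(y_t)+\frac{c_t}2\|u_t\|^2$ satisfies

$$P_{t+1}\le P_t+\tfrac{\mu_t}2\|g_t\|^2+(1-w_t)\langle\bar g_t-g_t,u_t\rangle.$$

The last term has mean zero, since $u_t$ is square-integrable and determined by the past. At time $T$, (8) and Young's inequality give $f(x_T)\le P_T+\frac{\mu_T}2\|\bar g_T\|^2$. Sum these inequalities, use $P_1\le f(x_\star)+c_1D^2/2$, take expectations and minimize over $\mu$.

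**An auxiliary concave program.** Set $h_0=1$ and $G_0=D$. For variables $p_t,q_t\ge0$ with $0\le t<T$, define $r_0=0$, $r_{t+1}=a_t^2r_t+q_t$ and $p_T=0$. Maximize

$$F(p,q):=\sum_{t=0}^{T-1}\Big[h_t\sqrt{p_tq_t}-h_tr_t+\frac{\rho h_t^2}2(p_t-r_t)\Big]$$

subject to $r_t+p_t\le G_t^2$ for $0\le t\le T$.

The objective is concave and continuous, and the feasible set is compact. The constraints are affine and hold strictly at zero. By Lagrange duality (Rockafellar, 1970, §28), there are $\mu_0,\dots,\mu_T\ge0$ such that any solution also maximizes

$$\mathcal L:=F+\frac12\sum_{t=0}^T\mu_t(G_t^2-r_t-p_t)$$

over the nonnegative orthant, with the same optimal value $F^\star$.

Define $\lambda_1,\dots,\lambda_T$ from these multipliers by (3). The terms of $\mathcal L$ containing $r$ sum to $-\frac12\sum_{t=0}^{T-1}\lambda_{t+1}(r_{t+1}-a_t^2r_t)$. Hence

$$\mathcal L=\frac12\sum_{t=0}^T\mu_tG_t^2-\frac12\sum_{t=0}^{T-1}Q_t,\qquad Q_t:=\lambda_{t+1}q_t-2h_t\sqrt{p_tq_t}+(\mu_t-\rho h_t^2)p_t.$$

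Each $Q_t$ is positively homogeneous in its own pair of variables. As $\mathcal L$ is bounded above, each $Q_t$ is nonnegative on the quadrant and vanishes at the solution. Since $h_t>0$, nonnegativity forces $\lambda_{t+1}>0$, and we can write

$$Q_t=\frac{(\lambda_{t+1}\sqrt{q_t}-h_t\sqrt{p_t})^2}{\lambda_{t+1}}+(\mu_t-c_{t+1}h_t^2)p_t.$$

It follows that $\mu_1,\dots,\mu_T$ are admissible and $\mu_0\ge c_1$. At the solution,

$$\lambda_{t+1}\sqrt{q_t}=h_t\sqrt{p_t},\qquad F^\star\ge\frac12\Big[c_1D^2+\sum_{t=1}^T\mu_tG_t^2\Big]\ge W_T. \tag{9}$$

**The worst-case instance.** Let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$, and put $e_T=0$. With $(p,q)$ the solution, define for $0\le t\le T$

$$\xi_t:=\sum_{i=0}^{t-1}c_{i+1}h_i\sqrt{p_i}\,e_i-\sqrt{p_t}\,e_t,\qquad f_t(x):=\langle\xi_t,x\rangle-\frac\rho2\|x\|^2.$$

The function $f:=\max\{0,f_1,\dots,f_T\}$ is $\rho$-weakly convex and has minimum value $0$ at $x_\star=0$. Define $x_0=0$, $g_t=\nabla f_t(x_t)$ and $x_{t+1}=x_t-h_tg_t$. We check that $x_1,\dots,x_T$ is a valid run on $f$.

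*Norms.* By induction, $x_t[i]=0$ for $i\ge t$. Thus $g_t[t]=-\sqrt{p_t}$ for $t<T$, and $g_t[i]=0$ for $i>t$. Using (9),

$$x_{t+1}[t]=h_t\sqrt{p_t},\qquad g_{t+1}[t]=\sqrt{q_t},\qquad g_{t+1}[i]=a_tg_t[i]\quad(i<t). \tag{10}$$

Hence $\sum_{i=0}^{t-1}g_t[i]^2=r_t$ and $\|g_t\|^2=r_t+p_t\le G_t^2$. Also $\|x_1\|^2=p_0\le D^2$.

*Signs.* We claim that $x_t[i]\ge\lambda_tg_t[i]\ge0$ for $i<t$. For $t=i+1$, this follows from (9) and (10). The induction step uses $\lambda_t-h_t\ge a_t\lambda_{t+1}$, which holds by (3):

$$x_{t+1}[i]\ge(\lambda_t-h_t)g_t[i]\ge\lambda_{t+1}a_tg_t[i]=\lambda_{t+1}g_{t+1}[i]\ge0.$$

*Active piece.* For $j>t$, the vectors $\xi_j$ and $\xi_t$ agree on the support of $x_t$, so $f_j(x_t)=f_t(x_t)$. For $j<t$, the vector $\xi_t-\xi_j$ is nonnegative on that support, so $f_j(x_t)\le f_t(x_t)$. Finally, $f_t(x_t)=\langle g_t,x_t\rangle+\frac\rho2\|x_t\|^2\ge0$. Thus $f(x_t)=f_t(x_t)$ and $g_t\in\partial f(x_t)$ for $1\le t\le T$.

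*Final value.* The gradient $\nabla f_T(x_{t+1})$ agrees with $g_{t+1}$ on the support of $g_t$. Expanding the quadratic $f_T$ around $x_{t+1}$ and using (10),

$$f_T(x_{t+1})-f_T(x_t)=-h_t\big(a_tr_t-\sqrt{p_tq_t}\big)+\frac{\rho h_t^2}2(r_t+p_t).$$

This is the $t$-th summand of $F$. Since $f_T(x_0)=0$, we get $f(x_T)=F^\star$. The upper bound gives $F^\star\le W_T$, so both inequalities in (9) are equalities. ∎

**Proof of Corollary 3.3.** Apply Lemma A.2 (i) and (iii) with $m=2h_T$, and compare with (2). ∎

### B.3 Proof of Theorem 4.2

Given positive weights, put $z_t=\sqrt{\rho\mu_t}$. Define $\theta_t>0$ by $\sinh^2\theta_t=\rho\lambda_t$, and let $\theta_{T+1}=0$. Then $c_t=\rho\coth^2\theta_t$. Since $W_T$ does not depend on $h_T$, we set $h_T=0$. For all $t\le T$, recursion (3) becomes

$$\cosh^2\theta_t=(1+\rho h_t)^2\cosh^2\theta_{t+1}+z_t^2, \tag{11}$$

and admissibility becomes $\rho h_t\le z_t\tanh\theta_{t+1}$. We also use the identity

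$$(1+z\tanh\tau)^2\cosh^2\tau+z^2-1=(\sinh\tau+z\cosh\tau)^2. \tag{12}$$

(i) For admissible weights, (11) and (12) give

$$\sinh\theta_t\le\sinh\theta_{t+1}+z_t\cosh\theta_{t+1}\le\sinh(\theta_{t+1}+z_t).$$

So $\theta_1\le\sum_tz_t$. By Cauchy–Schwarz, $\theta_1^2\le\Gamma\rho\sum_t\mu_tG_t^2$. The objective in (4) is therefore at least $B(\theta_1)$.

(ii) Choose $z_t=e^{\sigma_t}-1$, so that $\rho h_t=z_t\tanh\tau_{t+1}$, with $\tau_{T+1}=0$. If $\theta_{t+1}\ge\tau_{t+1}$, then (11) and (12) give

$$\sinh\theta_t\ge\sinh\tau_{t+1}+(e^{\sigma_t}-1)\cosh\tau_{t+1}=\sinh\tau_t+(\cosh\sigma_t-1)e^{-\tau_{t+1}}.$$

By backward induction, $\theta_t\ge\tau_t$ for all $t$. The weights are thus admissible, and $c_1\le\rho\coth^2\theta$. Conclude with $z_t\le\sigma_te^{\sigma_t}$ and $\sum_t\sigma_t^2G_t^2=\theta^2/\Gamma$. ∎

## C Analysis of the `wsd` Schedule

### C.1 Proof of Theorem 3.4

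(i) Since $KD^2<\pi^2/4<3$, we have $\frac{KG^2}2\sum_{t<T}h_t^2\le KD^2\chi/6\le\chi/2$. Hence $\Delta\ge\chi/2$. Theorem 3.1, Lemma A.3 and $\chi\le1$ bound the error by

$$\frac{DG}{\chi^{3/2}\sqrt T}\Big[4\sqrt3+\frac{9+2\ln(2T/n)+16\ln(1/\delta)}{\sqrt3}\Big].$$

The claim follows from $4\sqrt3+(9+2\ln2)/\sqrt3<13$ and $16/\sqrt3<10$.

(ii) Let $f(x)=\frac Gk\sin(\min\{k|x|,\pi/2\})$ and $x_\star=0$. This function is $G$-Lipschitz and has a convex kink at zero. Elsewhere it is $C^1$, with $f''\ge-Kf$ almost everywhere. So (A1) holds with $\rho=0$. Its derivative vanishes at $x_1=D\ge\pi/(2k)$, and the noiseless method never moves. ∎

### C.2 Proof of Theorem 3.5

By rescaling, take $D=G=1$. Write $\gamma=\alpha_T/\sqrt T$, and first suppose $\alpha_T\to\alpha\in(0,\infty)$. In Lemma A.2,

$$1+\rho L_t=(1+\rho m)\prod_{s=t}^{T-1}(1+\rho h_s)^2,$$

and $L_t=m+2\sum_{s=t}^{T-1}h_s$ when $\rho=0$. If $m\to0$ and $1-t/T\to v>0$, these formulas give $\sqrt T\,\hat c_t\to\kappa(\alpha\Phi(v))$. Also,

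$$\sqrt T\,U(m)=\frac12\Big[\sqrt T\,\hat c_1+\frac{\alpha_T^2}T\sum_{t<T}\eta_t^2\sqrt T\,\hat c_{t+1}\Big].$$

For $m=2h_T$, Lemmas A.2 (iii) and A.3 give $\eta_t^2\sqrt T\,\hat c_{t+1}\le\nu+2T/(\alpha_Tn)$, which is bounded. Moreover, $\sqrt Tm\to0$. Dominated convergence and Lemma A.2 (i) give $\limsup\sqrt TW_T\le J_\nu(\alpha,\beta)$.

Now take $m=2W_T\to0$. Fatou's lemma and Lemma A.2 (ii) give $\liminf\sqrt TW_T\ge J_\nu(\alpha,\beta)$. Hence $\sqrt TW_T\to J_\nu(\alpha,\beta)$.

It remains to tune $\gamma$. Fixed choices of $\alpha$ give $\limsup\sqrt T\inf_\gamma W_T\le\inf_\alpha J_\nu(\alpha,\beta)$. For the converse, choose $\alpha_T$ with $W_T\le\inf_\gamma W_T+1/T$, so that $\sqrt TW_T$ is bounded. For $T\ge2$, we have $\sum_{t<T}\eta_t^2\ge T/4$. Lemma A.2 (ii) and (iii) then give

$$\sqrt TW_T\ge\frac{1+\alpha_T^2/4}{4(\alpha_T+W_T/\sqrt T)}.$$

Thus $\alpha_T$ stays in a compact subset of $(0,\infty)$. Passing to convergent subsequences proves the converse and shows that the infimum over $\alpha$ is attained. ∎

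### C.3 Proof of Theorem 4.1

We have $1/(2S)\le\kappa(S)\le\nu+1/(2S)$ and $\eta^2/\Phi\le2/(1-\beta)$. By dominated convergence, $J_\nu$ is continuous on $(0,\infty)\times[0,1)$. Since $J_\nu\ge J_0$, formula (5) shows that its sublevel sets are compact. So $J_\nu$ has a minimizer.

Suppose that $(b,0)$ is a minimizer. Put $N(S):=S\kappa(S)$, which is smooth and strictly increasing on $[0,\infty)$ because $\nu>0$. Let $I:=\int_0^1N(bv^2/2)\,dv$, so that $I<N(b/2)$ and $2J_\nu(b,0)=\kappa(b/2)+2bI$.

Integration by parts gives $\int_0^1bv^2N'(bv^2/2)\,dv=N(b/2)-I$. Stationarity in $b$ therefore reads

$$\tfrac12\kappa'(b/2)+I+N(b/2)=0. \tag{13}$$

Now insert a short constant phase while keeping the slope of the cooldown. With $w=1-\beta$,

$$2J_\nu(bw,\beta)=\kappa\Big(\frac{b(1-\beta^2)}2\Big)+b^2\int_0^wv^2\kappa\Big(\frac{bv^2}2\Big)dv+b^2\int_w^1w^2\kappa\Big(\frac{b(v^2-(v-w)^2)}2\Big)dv.$$

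On $[w,1]$, we have $w^2-v^2=-2(v-w)+O(\beta^2)$ and $(v-w)^2\le\beta^2$. As $\beta\to0$, it follows that

$$2J_\nu(bw,\beta)-2J_\nu(b,0)=-b\beta^2\Big[\tfrac12\kappa'(b/2)+2N(b/2)\Big]+O(\beta^3).$$

By (13), the bracket equals $N(b/2)-I>0$. The difference is negative for small $\beta>0$, which contradicts minimality. ∎
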